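# A Direct Proof of the Hardness of SHAP Scores for Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Marques-Silva proved that computing SHAP scores is #P-hard for random forests with majority voting, and hence for more general tree ensembles. Existing proofs recover a model count by adding up the scores of all features and applying the efficiency property of Shapley values. This paper removes that step. For a suitable instance, the sum defining a SHAP score reduces to a single term, which is the model count up to a known factor. The restriction to binary features follows from the same idea and one exchange of sums.

## 1 Introduction

SHAP scores [Lundberg and Lee, 2017] explain a prediction by assigning to each feature its Shapley value [Shapley, 1953] in a game defined by the classifier. Their complexity is known for many families of models [Van den Broeck *et al.*, 2021; Arenas *et al.*, 2023]. In particular, they can be computed in polynomial time for ensembles that add up the outputs of their trees. In contrast, Huang and Marques-Silva [2024, Proposition 7] proved that the problem is #P-hard when the trees vote for a class.

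This paper derives their theorem directly from the definition of a SHAP score. We give each variable of a formula a third value, which the forest always rejects, and explain the point at which all features take that value. Fixing any feature then forces prediction 0, so only the empty set of features contributes. For a formula with $n$ variables and $N$ models, the score of a feature is

$$-\frac{N}{n\,3^n}.$$

The original reduction also establishes hardness for binary features. We prove this case too, again from the definition and from a single score. The only external result needed is the #P-hardness of #3SAT.

Section 2 fixes the notation, and Section 3 reviews earlier proofs. Section 4 builds the ensembles, Section 5 proves hardness, and Section 6 concludes.

## 2 Preliminaries

**Classification problems.** The features are $\mathcal{F}=\{1,\ldots,m\}$. Feature $i$ has a finite domain $\mathbb{D}_i$, and $\mathbb{F}=\mathbb{D}_1\times\cdots\times\mathbb{D}_m$. Two classes suffice for our lower bounds, so a classifier is a function $\kappa:\mathbb{F}\to\{0,1\}$. A point $\mathbf{x}$ is *accepted* if $\kappa(\mathbf{x})=1$.

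**Tree ensembles.** We consider the four families studied by Huang and Marques-Silva [2024]. In a tree ensemble (TE), or equivalently a random forest with weighted voting (RFwv), each decision tree outputs a class and a weight. The class of largest total weight is predicted. In boosted trees (BTs), the class of each tree is fixed and only its weight depends on the input. In a random forest with majority voting (RFmv), all weights are 1.

**SHAP scores.** Fix a point $\mathbf{v}\in\mathbb{F}$ to be explained. For $\mathcal{S}\subseteq\mathcal{F}$, let $\phi(\mathcal{S})$ be the uniform average of $\kappa$ over the points that agree with $\mathbf{v}$ on $\mathcal{S}$. The SHAP score of feature $i$ is

$$\mathsf{Sc}(i):=\sum_{\mathcal{S}\subseteq\mathcal{F}\setminus\{i\}}\varsigma(|\mathcal{S}|)\,\bigl(\phi(\mathcal{S}\cup\{i\})-\phi(\mathcal{S})\bigr),\qquad \varsigma(k):=\frac{k!\,(m-k-1)!}{m!}. \tag{1}$$

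The problem SHAP_Scores asks for these scores, given the classifier and the instance $(\mathbf{v},\kappa(\mathbf{v}))$.

**Model counting.** Throughout, $\psi$ is a nonempty CNF formula with one to three literals per clause. The variables occurring in it are $x_1,\ldots,x_n$, and $N$ is the number of its models in $\{0,1\}^n$. Computing $N$ from $\psi$ is the problem #3SAT, which is #P-hard [Valiant, 1979]. Hardness refers to polynomial-time Turing reductions.

## 3 Existing Proofs of Hardness

**The route through efficiency.** Huang and Marques-Silva [2024] encode a CNF formula as a forest, and then cite the polynomial equivalence between SHAP scores and expected values. Only the easier direction of that equivalence is required. It follows from the efficiency property,

$$\sum\nolimits_{i\in\mathcal{F}}\mathsf{Sc}(i)=\kappa(\mathbf{v})-\phi(\emptyset), \tag{2}$$

as observed by Van den Broeck *et al.* [2021] and Arenas *et al.* [2023, Lemma 7]. The encoding followed by (2) is the simplest earlier proof that we know of. Proving (2) requires a cancellation between the scores of different features. One either checks that $k\,\varsigma(k-1)=(m-k)\,\varsigma(k)$ and collects terms, or rewrites (1) over permutations and telescopes. Later hardness results for ensembles [Bassan *et al.*, 2025] also pass through model counting for the classifier.

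**Ideas reused in this paper.** The encoding of formulas as forests is known [Izza and Marques-Silva, 2021; Audemard *et al.*, 2022]. Section 4 reproves it, with the same padding as Huang and Marques-Silva [2024]. For binary features, we make all solutions equally large and read the score of one added player, as Deng and Papadimitriou [1994] did for weighted majority games. Equal size is obtained with the standard dual-rail encoding. An added feature also appears in the non-approximability argument of Arenas *et al.* [2023]. We are not aware of an earlier use of a rejected third value to reduce (1) to one term.

## 4 Tree Ensembles for Conjunctions

Assume that each domain has at most three values. A *constraint* is a condition on at most three features.

**Proposition 1.** *Given $r\ge1$ constraints, one can build in polynomial time an RFmv, an RFwv, a TE and a BT, each accepting exactly the points that satisfy all the constraints.*

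*Proof.* For each constraint, take the complete decision tree on its features, with output 1 iff the constraint holds. This tree has at most 27 leaves. Add $r-1$ trees with constant output 0. Class 1 wins iff it gets at least $r$ of the $2r-1$ votes, that is, iff all the constraints hold. With unit weights, this RFmv is also an RFwv and a TE.

For a BT, assign the $r$ constraint trees to class 1 and read their outputs as weights. Assign to class 0 one tree of constant weight $r-\frac12$. □

## 5 Hardness from a Single Score

**SHAP_Scores is #P-hard.** We can now prove the theorem of Huang and Marques-Silva.

**Proposition 2.** *SHAP_Scores is #P-hard for RFmvs, RFwvs, TEs and BTs.*

*Proof.* Given $\psi$, take $m=n$ features with domain $\{0,1,2\}$, and let $\mathbf{v}=(2,\ldots,2)$. Apply Proposition 1 with one constraint per clause, namely that its variables take values in $\{0,1\}$ and satisfy it. The accepted points are exactly the $N$ models of $\psi$.

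No accepted point has a coordinate equal to 2, so $\phi(\mathcal{S})=0$ for every $\mathcal{S}\neq\emptyset$. Therefore (1) reads

$$\mathsf{Sc}(1)=-\varsigma(0)\,\phi(\emptyset)=-\frac{N}{n\,3^n},$$

and one multiplication recovers $N$. □

**Example 1.** *The formula $\psi=(x_1\lor x_2)\land(\neg x_1\lor x_3)$ gives a forest with two clause trees and one constant tree. It accepts 4 of the 27 points, and $\mathsf{Sc}(1)=-4/81$.*

**Binary features suffice.** With binary domains, only one point differs from $\mathbf{v}$ on every feature. We therefore ask for less: every accepted point will differ from $\mathbf{v}$ on the last feature, and agree with $\mathbf{v}$ on the same number of features.

**Proposition 3.** *Proposition 2 holds even if all features are binary.*

*Proof.* Take $m=2n+1$ binary features, and let $\mathbf{v}=(1,\ldots,1)$. Apply Proposition 1 to the clauses of $\psi$, the constraints $x_{n+j}\ne x_j$ for $1\le j\le n$, and the constraint $x_m=0$. Each model of $\psi$ extends in exactly one way, so there are $N$ accepted points. For each of them, the set $A(\mathbf{x})=\{j\mid x_j=1\}$ has exactly $n$ elements and does not contain $m$.

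Hence $\phi(\mathcal{S}\cup\{m\})=0$ for every $\mathcal{S}$. An accepted point $\mathbf{x}$ contributes $2^{|\mathcal{S}|-m}$ to $\phi(\mathcal{S})$ if $\mathcal{S}\subseteq A(\mathbf{x})$, and nothing otherwise. Therefore (1) reads

$$\mathsf{Sc}(m)=-\sum_{\mathbf{x}\text{ accepted}}\ \sum_{\mathcal{S}\subseteq A(\mathbf{x})}\varsigma(|\mathcal{S}|)\,2^{|\mathcal{S}|-m}=-N\sum_{k=0}^{n}\binom{n}{k}\varsigma(k)\,2^{k-m}. \tag{3}$$

The last sum is a positive rational computable in time polynomial in $n$, so one division recovers $N$. □

**Example 2.** *For the formula of Example 1, we have $m=7$. The last sum in (3) is $\frac{1}{128}\left(\frac17+\frac17+\frac4{35}+\frac2{35}\right)=\frac1{280}$, and so $\mathsf{Sc}(7)=-4/280$.*

**Further consequences.** The two reductions also give the following.

1. The score is nonzero iff $\psi$ is satisfiable. Thus a polynomial-time algorithm for SHAP_Scores would imply P = NP, which is Proposition 6 of Huang and Marques-Silva [2024].
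2. Model counting remains #P-hard for monotone 2-CNF formulas [Valiant, 1979]. These formulas are satisfiable, whereas $\kappa(\mathbf{v})=0$. Thus hardness holds for non-constant classifiers with binary features, two classes and trees of depth at most two.
3. The factorials in (1) play no role. Both reductions work for any nonnegative rational weights $\varsigma(k)$ that are computable in time polynomial in $m$ and satisfy $\varsigma(0)>0$. This includes Banzhaf values, for which (2) fails. For such weights, Barceló *et al.* [2025] recover the expected value of an arbitrary model by interpolating over several product distributions. For the hardness of tree ensembles, one score under the uniform distribution is enough.

## 6 Conclusions

The #P-hardness of SHAP scores for voting tree ensembles requires neither the equivalence with expected values nor the efficiency property. With a third feature value, the model count is the only surviving term in the definition of a score. With binary features, every model contributes the same amount to one score. This second calculation is about as long as a proof of (2), but it involves one feature, no cancellation, and no identity between the Shapley weights.
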